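\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{COUPLING RANDOM SPANNING FORESTS:\\ RATES AND LOWER BOUNDS FOR GRAPH SIGNAL SMOOTHING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a graph signal over the trees of $N$ independent random spanning forests estimates its Tikhonov smoothing with a mean squared error proportional to $1/N$. We study how much is gained by making the forests dependent while keeping the law of each. On every finite undirected graph, we construct a sequence of forests along which each unit-norm linear measurement of the averaged filter has variance at most $(1+\ln N)/(2N^2)$, whatever the size of the graph. For a fixed regularization parameter, the mean squared error on unit-norm signals becomes $\mathcal O(N^{-2}\ln^3N)$ on images. It becomes $\mathcal O(N^{a-2}\ln N)$ on unweighted graphs of maximum degree $d\ge3$, with an explicit $a\in(0,1)$. This exponent is exact: on regular graphs of large girth no coupling improves it, even with arbitrary processing within a bounded distance of the trees. The construction locates the limit of the method; it is not a fast sampler.
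\end{abstract}

\section{Introduction}
\label{sec:intro}
Denoising a signal $\vec y\in\R^n$ on a graph with Laplacian $\ma L$ is often done by minimizing $q\|\vec y-\vec z\|^2+\vec z^\top\ma L\vec z$ over $\vec z$, for some $q>0$. The minimizer is
\[
\hat{\vec x}=\ma K\vec y,\qquad \ma K=q(q\ma I+\ma L)^{-1}.
\]
Pilavci, Amblard, Barthelm\'e and Tremblay~\cite{source} showed that $\ma K=\E[\ma S]$, where the matrix $\ma S$ averages a signal over each tree of a random spanning forest (RSF). From $N$ forests they form
\begin{equation}
\label{eq:estimator}
\bar{\vec x}_N=\bar{\ma S}_N\vec y,\qquad \bar{\ma S}_N=\frac1N\sum_{k=1}^N\ma S_k .
\end{equation}
With independent forests, the mean squared error is $\vec y^\top(\ma K-\ma K^2)\vec y/N$. The estimator stays unbiased under any \emph{coupling}, that is, any joint law under which each forest is an RSF. We ask which rate the best coupling achieves. Throughout, couplings may depend on the graph and on $q$, but not on the signal.

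\medskip\noindent\textbf{State-of-the-art.} The variance of forest estimators has been reduced by conditioning~\cite{source,journal}, gradient steps~\cite{gradient}, stratification~\cite{trace} and local corrections~\cite{sunzhang}. These methods improve the constant in front of $1/N$. The error over all signals at once is controlled by the matrix Bernstein inequality~\cite{jaquard}, which gives $\|\bar{\ma S}_N-\ma K\|$ of order $\sqrt{(\ln n)/N}$. Dependent or deterministic sampling has been studied for random walks~\cite{rotor,reid}, where the walks from different nodes need not fit together into a forest. General thinning methods based on vector balancing~\cite{gsw,thinning} do reach variances of order $N^{-2}$, but with a factor proportional to the squared norm of the vectors. Here that factor is $\|\ma S-\ma K\|_F^2$, of order $n$ on an image, so these guarantees only help once $N$ is comparable to $n$.

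\medskip\noindent\textbf{Contribution.} We prove the following.
\begin{itemize}
\item For every graph and every $q$, one coupling achieves $\var\langle\ma Z,\bar{\ma S}_N\rangle\le(1+\ln N)\|\ma Z\|_F^2/(2N^2)$ for all $N$ and all matrices $\ma Z$. This variance is also never more than twice that of independent sampling (Proposition~\ref{prop:balanced}).
\item A variant removes $\sqrt{\ln n}$ from the leading term of the operator-norm error, whose expectation becomes at most $2/\sqrt N+\mathcal O(N^{-1}\ln^6n)$ (Proposition~\ref{prop:operator}). On the complete graph with $q=n\ge16N$, no coupling beats the order $1/\sqrt N$ (Proposition~\ref{prop:dense}).
\item On each graph, the best white-noise error of unbiased estimators that work inside the trees is governed by $N^{-2}\sum_{i\ne j}\min(1,N\ma K_{ij})$. Our upper and lower bounds involve a maximum over sample sizes up to $N$. They differ by logarithms and by a power of $1+d_{\max}/q$, where $d_{\max}$ is the largest degree (Proposition~\ref{prop:instance}).
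\item For fixed $q$ and $d\ge3$, the optimal worst-case mean squared error on unweighted graphs of maximum degree $d$ is $N^{a-2}$ up to logarithms, with $a=a(d,q)$ explicit (Proposition~\ref{prop:exponent}). The lower bound allows biased and nonlinear estimators that read the signal within a bounded distance of the trees.
\end{itemize}

The construction combines known ideas. It samples each forest by stochastic localization~\cite{eldan,cheneldan}. Martingale reweightings of an inverse Laplacian appear in~\cite{lischild,bravo}. The noises are coupled by a block version of the Gaussian fixed-point walk~\cite{lss,chewi}, which is related to writing a martingale as a sum of two Gaussians (see~\cite{song} and its references). The difficulty here is that $\ma S$ is a nonlinear, non-local function of the edges of the forest. We handle it by giving each edge its own speed, so that the noise level and the localization rate are both independent of the graph.

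\medskip\noindent\textbf{Structure of the paper.} Section~\ref{sec:background} fixes notation. Section~\ref{sec:balanced} builds the coupling and bounds its error. Section~\ref{sec:lower} proves lower bounds valid for all couplings. Section~\ref{sec:rates} treats bounded-degree graphs, images and dense graphs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\noindent\textbf{Notations and preliminary definitions.} The graph is finite and undirected, with $n$ nodes, a nonempty edge set $\mathcal E$ and weights $w_e>0$. Let $\bm\delta_i$ be the $i$-th basis vector, and let $\vec b_e=\bm\delta_i-\bm\delta_j$ for $e=\{i,j\}$, so that $\ma L=\sum_ew_e\vec b_e\vec b_e^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. With $d_{\max}$ the largest weighted degree, set
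\[
\ell_N=1+\ln N,\qquad \kappa=1+d_{\max}/q,\qquad \alpha=1-1/\kappa,\qquad \ma P=\ma I-\ma L/d_{\max}.
\]
The matrix $\ma P$ is symmetric and stochastic, and
\begin{equation}
\label{eq:series}
\kappa\ma K=\sum_{l\ge0}\alpha^l\ma P^l,\qquad \kappa^2\ma K^2=\sum_{l\ge0}(l+1)\alpha^l\ma P^l .
\end{equation}
The rates below are expressed through the quantities
\[
D_i(N)=\sum_{j\ne i}\min(1,N\ma K_{ij}),\qquad D(N)=\sum_iD_i(N).
\]

\noindent\textbf{Random spanning forests.} An RSF takes the value $\phi$, a rooted spanning forest with root set $\rho(\phi)$, with probability proportional to $q^{|\rho(\phi)|}\prod_{e\in\phi}w_e$. The entry $\ma S_{ij}$ equals $1/s$ if $i$ and $j$ lie in a common tree with $s$ nodes, and $0$ otherwise. Thus $\ma S$ is both a stochastic matrix and an orthogonal projection. By~\cite{source}, for all weights,
\begin{equation}
\label{eq:moments}
\E[\ma S]=\ma K,\qquad \E[(\ma S-\ma K)^2]=\ma V:=\ma K-\ma K^2,\qquad 0\preceq\ma V\preceq\ma I/4 .
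\end{equation}
Wilson's algorithm~\cite{wilson,avena} samples an RSF from walks that, at each step, are killed with probability $1/\kappa$ and otherwise move according to $\ma P$. The walks start from the nodes in any chosen order. Each runs until it is killed or meets the current forest, and its loop erasure is then added. A walk that is killed creates a new tree.

\section{Balanced RSFs}
\label{sec:balanced}
We let the edge weights of each forest diffuse until that forest is almost determined. The diffusions of the different forests are driven by noises whose effects on $\ma K$ nearly cancel.

\medskip\noindent\textbf{A diffusion on the weights.} For $\theta\in\R^{\mathcal E}$, let $\mu_\theta$, $\ma K_\theta$ and $\ma V_\theta$ be the RSF law and the matrices of~\eqref{eq:moments} for the weights $w_e\exp(\theta_e)$. Let $\pi_e$ be the probability under $\mu_\theta$ that the forest contains $e$. Fix $\eta>0$ and define
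\[
\vec u_e=\sqrt{w_e\exp(\theta_e)/q}\;\ma K_\theta\vec b_e,\qquad
\gamma_e=(\|\vec u_e\|^2+\eta)^{-1/2},\qquad
J_\theta g=-\sum_e\gamma_eg_e\,\vec u_e\vec u_e^\top .
\]
All of these are smooth in $\theta$, and $J_\theta$ is a linear map from $\R^{\mathcal E}$ to $\R^{n\times n}$. Since $\ma K_\theta^{-1}=\ma I+q^{-1}\sum_ew_e\exp(\theta_e)\vec b_e\vec b_e^\top$, we have
\begin{equation}
\label{eq:rankone}
\frac{\partial\ma K_\theta}{\partial\theta_e}=-\vec u_e\vec u_e^\top,\qquad \sum_e\vec u_e\vec u_e^\top=\ma K_\theta(\ma K_\theta^{-1}-\ma I)\ma K_\theta=\ma V_\theta .
\end{equation}
Hence, for every $\ma Z\in\R^{n\times n}$,
\begin{equation}
\label{eq:J}
\|J_\theta^\top\ma Z\|^2=\sum_e\gamma_e^2(\vec u_e^\top\ma Z\vec u_e)^2\le\sum_e\|\ma Z\vec u_e\|^2=\tr(\ma Z\ma V_\theta\ma Z^\top)\le\tfrac14\|\ma Z\|_F^2 .
\end{equation}

\begin{lemma}
\label{lem:diffusion}
Let $B$ be a standard Brownian motion in $\R^{\mathcal E}$, and let $\theta(t)$ satisfy
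\begin{equation}
\label{eq:sde}
d\theta_e=\gamma_e\,dB_e+\gamma_e^2(\pi_e-\tfrac12)\,dt,\qquad\theta(0)=0 .
\end{equation}
Then $\E[\mu_{\theta(t)}]=\mu_0$ and $d\ma K_\theta=J_\theta\,dB$. Moreover, for all $t$, $T$ and $\ma Z$,
\begin{equation}
\label{eq:decay}
\E[\ma V_{\theta(t)}]\preceq\big(\tfrac14e^{-t}+\eta|\mathcal E|\big)\ma I,
\qquad
\E\int_0^T\|J_{\theta(t)}^\top\ma Z\|^2dt\le\var\langle\ma Z,\ma S\rangle,
\end{equation}
where the variance is taken under $\mu_0$.
\end{lemma}
\begin{proof}
Fix $\phi$ and let $\xi_e\in\{0,1\}$ indicate whether $e\in\phi$. Differentiating in $\theta_e$ gives $\partial_e\mu_\theta(\phi)=(\xi_e-\pi_e)\mu_\theta(\phi)$ and
\[
\partial_e^2\mu_\theta(\phi)=\big[(\xi_e-\pi_e)^2-\pi_e(1-\pi_e)\big]\mu_\theta(\phi)=(1-2\pi_e)\,\partial_e\mu_\theta(\phi).
\]
By It\^o's formula, $\mu_{\theta(t)}(\phi)$ has no drift. It is bounded, so it is a martingale. The same holds for $\ma K_\theta=\sum_\phi\mu_\theta(\phi)\ma S(\phi)$, and~\eqref{eq:rankone} gives $d\ma K_\theta=J_\theta\,dB$.

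The drift of $\ma V_\theta=\ma K_\theta-\ma K_\theta^2$ is therefore
\[
-\sum_e\gamma_e^2\|\vec u_e\|^2\vec u_e\vec u_e^\top=-\ma V_\theta+\eta\sum_e\gamma_e^2\vec u_e\vec u_e^\top\preceq-\ma V_\theta+\eta|\mathcal E|\,\ma I .
\]
Taking expectations and integrating gives the first bound in~\eqref{eq:decay}. By It\^o's isometry, the left side of the second bound equals $\var\langle\ma Z,\ma K_{\theta(T)}\rangle$. A forest drawn from $\mu_{\theta(T)}$ has law $\mu_0$ and satisfies $\E[\ma S\mid\theta(T)]=\ma K_{\theta(T)}$, so this variance is at most $\var\langle\ma Z,\ma S\rangle$.
\end{proof}

\noindent\textbf{Cancelling the noises.} Lemma~\ref{lem:diffusion} requires the noise of each forest to be standard. It puts no constraint on the correlations between forests.

\begin{lemma}
\label{lem:gauss}
Let $J_1,\dots,J_M$ be linear maps from $\R^{\mathcal E}$ to a Euclidean space $\mathcal H$, with $\|J_k\|\le1/2$. There are matrices $\Gamma_1,\dots,\Gamma_M$ of a common size, depending smoothly on the $J_k$, such that $\Gamma_k\Gamma_k^\top=\ma I$ and, for all $N\le M$ and $z\in\mathcal H$,
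\[
\Big\|\sum_{k\le N}\Gamma_k^\top J_k^\top z\Big\|^2\le\min\Big(\tfrac12\|z\|^2,\ 2\sum_{k\le N}\|J_k^\top z\|^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\nu=(\nu_0,\dots,\nu_M)$ be a standard Gaussian vector in $\mathcal H\times(\R^{\mathcal E})^M$. Set $\omega_0=\nu_0/\sqrt8$ and
\[
g_k=-4J_k^\top\omega_{k-1}+(\ma I-2J_k^\top J_k)^{1/2}\nu_k,\qquad \omega_k=\omega_{k-1}+J_kg_k .
\]
Define $\Gamma_k$ by $g_k=\Gamma_k\nu$. It is smooth because $\ma I-2J_k^\top J_k\succeq\ma I/2$.

Suppose that $\omega_{k-1}$ has covariance $\ma I/8$. Then $g_k$ has covariance $\ma I$, and $\E[g_k\omega_{k-1}^\top]=-J_k^\top/2$. So $\omega_k$ has covariance $\ma I/8-J_kJ_k^\top+J_kJ_k^\top=\ma I/8$. By induction, $\Gamma_k\Gamma_k^\top=\ma I$ for all $k$. The quantity to bound is $v=\var\langle z,\omega_N-\omega_0\rangle$, which is at most $4\cdot\|z\|^2/8$.

For the second bound, let $z_0=z$, $\beta_k=J_k^\top z_{k-1}$ and $z_k=z_{k-1}-4J_k\beta_k$. Since $\omega_k$ equals $(\ma I-4J_kJ_k^\top)\omega_{k-1}$ plus independent noise, $\E[\omega_N\omega_0^\top]z=z_N/8$. Thus
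\[
v=\tfrac14\langle z,z-z_N\rangle=\sum_{k\le N}\langle J_k^\top z,\beta_k\rangle .
\]
Also $\|z_{k-1}\|^2-\|z_k\|^2=8\|\beta_k\|^2-16\|J_k\beta_k\|^2\ge4\|\beta_k\|^2$, so
\[
4\sum_{k\le N}\|\beta_k\|^2\le\|z\|^2-\|z_N\|^2\le2\langle z,z-z_N\rangle=8v .
\]
The Cauchy--Schwarz inequality now gives $v^2\le2v\sum_{k\le N}\|J_k^\top z\|^2$.
\end{proof}

\noindent\textbf{The coupling.} We call \emph{balanced} any sequence of RSFs that satisfies~\eqref{eq:balanced} below.

\begin{proposition}
\label{prop:balanced}
For every graph and every $q>0$, there is a coupling $\Phi_1,\Phi_2,\dots$ of RSFs such that, for all $N\ge1$ and all $\ma Z\in\R^{n\times n}$,
\begin{equation}
\label{eq:balanced}
\var\langle\ma Z,\bar{\ma S}_N\rangle\le\min\Big(\frac{\ell_N}{2N^2}\|\ma Z\|_F^2,\ \frac2N\var\langle\ma Z,\ma S\rangle\Big).
\end{equation}
\end{proposition}
\begin{proof}
Fix $M$, $T$ and $\eta$. Consider $M$ copies $\theta^1,\dots,\theta^M$ of equation~\eqref{eq:sde}, the $k$-th driven by $dB^k=\Gamma_k\,d\widetilde B$. Here $\widetilde B$ is a standard Brownian motion, and the $\Gamma_k$ come from Lemma~\ref{lem:gauss} applied to the current maps $J_k=J_{\theta^k}$. The lemma applies by~\eqref{eq:J}. The coefficients of this system are smooth and bounded, so it has a solution for all times. As $\Gamma_k\Gamma_k^\top=\ma I$, L\'evy's characterization shows that each $B^k$ is a standard Brownian motion. Lemma~\ref{lem:diffusion} thus applies to each $\theta^k$.

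Given the weights at time $T$, draw the $\Phi_k$ independently from the laws $\mu_{\theta^k(T)}$. Each $\Phi_k$ has law $\mu_0$. For $N\le M$, the law of total variance and It\^o's isometry give
\[
N^2\var\langle\ma Z,\bar{\ma S}_N\rangle=\E\int_0^T\Big\|\sum_{k\le N}\Gamma_k^\top J_k^\top\ma Z\Big\|^2dt+\sum_{k\le N}\E\langle\ma Z,\ma S_k-\ma K_{\theta^k(T)}\rangle^2 .
\]
By~\eqref{eq:moments} and~\eqref{eq:decay}, the last sum is at most
\[
\|\ma Z\|_F^2\sum_{k\le N}\E\tr\ma V_{\theta^k(T)}\le Nn\big(e^{-T}+\eta|\mathcal E|\big)\|\ma Z\|_F^2 .
\]
We bound the integral term in two ways. By Lemma~\ref{lem:gauss} and the second part of~\eqref{eq:decay}, it is at most $2N\var\langle\ma Z,\ma S\rangle$. By Lemma~\ref{lem:gauss}, \eqref{eq:J} and the first part of~\eqref{eq:decay}, it is also at most
\[
\|\ma Z\|_F^2\int_0^T\min\Big(\frac12,\ \frac N2e^{-t}+2N\eta|\mathcal E|\Big)dt\le\Big(\frac{\ell_N}2+2N\eta|\mathcal E|T\Big)\|\ma Z\|_F^2 .
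\]

Take $T=M$ and $\eta=M^{-2}$. For fixed $N$, the error terms vanish as $M\to\infty$. There are finitely many forests, so along a subsequence the law of $(\Phi_1,\dots,\Phi_N)$ converges for every $N$. The limits are consistent and define a coupling that satisfies~\eqref{eq:balanced}.
\end{proof}

The first bound in~\eqref{eq:balanced} is optimal up to the factor $2\ell_N$. Indeed, take a single edge $e$ that is present with probability $1/(2N)$, and $\ma Z=\vec b_e\vec b_e^\top/2$. Under any coupling, $N\langle\ma Z,\bar{\ma S}_N\rangle$ is an integer with mean $N-1/2$, so its variance is at least $1/4$.

\medskip\noindent\textbf{Why the weights are tilted.} Localization arguments often assume that the covariance of the random vector stays bounded under all exponential tilts~\cite{cheneldan}. This fails for $\ma S$. On the unweighted path, $\tr\ma S+n(n-1)\ma S_{1n}$ is maximized by exactly two partitions: the singletons and the whole path. They are equally likely when $q^{n-1}=n$. A strong tilt in this direction therefore gives the unit-norm statistic $n^{-1/2}\tr\ma S$ a variance of order $n$. The proof above tilts only the edge weights, and controls $\ma S$ through~\eqref{eq:rankone}.

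\medskip\noindent\textbf{Smoothing error.} A node treats the nodes it often shares a tree with through the first bound in~\eqref{eq:balanced}, and the others through the second.

\begin{proposition}
\label{prop:error}
For a balanced sequence, every signal $\vec y$ and every node $i$,
\begin{equation}
\label{eq:node}
\var\bar x_N(i)\le\frac1{N^2}\sum_j\min(\ell_N,4N\ma K_{ij})\,(y_i-y_j)^2 .
\end{equation}
Consequently,
\[
\E\|\bar{\vec x}_N-\hat{\vec x}\|^2\le\frac{16\,\ell_N}{N^2}\sum_iD_i(N)\,y_i^2 .
\]
\end{proposition}
\begin{proof}
The rows of $\bar{\ma S}_N$ sum to one, so we may replace $\vec y$ by $\vec z=\vec y-y_i\vec 1$. Write $\vec z=\vec z'+\vec z''$, where $\vec z'$ keeps the entries $j$ with $4N\ma K_{ij}\ge\ell_N$ and $\vec z''$ keeps the others. Apply~\eqref{eq:balanced} to $\bm\delta_i\vec z'^\top$ and to $\bm\delta_i\vec z''^\top$:
\[
\var\bar x_N(i)\le2\var(\bar{\ma S}_N\vec z')_i+2\var(\bar{\ma S}_N\vec z'')_i\le\frac{\ell_N}{N^2}\|\vec z'\|^2+\frac4N\,\E(\ma S\vec z'')_i^2 .
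\]
Since $\ma S$ is stochastic, Jensen's inequality gives $\E(\ma S\vec z'')_i^2\le\sum_j\ma K_{ij}(z_j'')^2$. This proves~\eqref{eq:node}. To conclude, sum over $i$ and use $\min(\ell_N,4N\ma K_{ij})\le4\ell_N\min(1,N\ma K_{ij})$, the bound $(y_i-y_j)^2\le2y_i^2+2y_j^2$, and the symmetry of $\ma K$.
\end{proof}

\noindent\textbf{All signals at once.} With independent forests, the factor $\sqrt{\ln n}$ in the operator-norm error is unavoidable. On $n/2$ disjoint edges, each present with probability $1/2$, this error is the largest deviation among $n/2$ independent binomial frequencies. It has order $\sqrt{(\ln n)/N}$ for $N\ge\ln n$.

To remove the factor we use an inequality of Brailovskaya and van Handel~\cite[Section 2.3.2]{bvh}, which builds on~\cite{bbvh}. Let $\ma X$ be a sum of independent, centered, symmetric $n\times n$ random matrices, each of norm at most $R$. Put $\sigma^2=\|\E\ma X^2\|$, $v^2=\max_{\|\ma Z\|_F=1}\var\langle\ma Z,\ma X\rangle$ and $\Lambda=\ln n$. Then, with a universal constant $C_0$,
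\begin{equation}
\label{eq:bvh}
\E\|\ma X\|\le2\sigma+C_0\big(v^{1/2}\sigma^{1/2}\Lambda^{3/4}+R^{1/3}\sigma^{2/3}\Lambda^{2/3}+R\Lambda\big).
\end{equation}

\begin{proposition}
\label{prop:operator}
There is a universal constant $C$ such that, for every graph with $n\ge3$, every $q>0$ and every $N$, some coupling of $N$ RSFs satisfies
\[
\E\|\bar{\ma S}_N-\ma K\|\le\frac2{\sqrt N}+\frac{C\ln^6n}N .
\]
\end{proposition}
\begin{proof}
Let $\ma X=N(\bar{\ma S}_N-\ma K)$ and let $A$ be a large universal constant. If $N<A^3\Lambda^{11}$, take independent forests. The matrix Bernstein inequality~\cite[Eq.~(1.3)]{bvh} gives $\E\|\ma X\|=\mathcal O(\sqrt{N\Lambda}+\Lambda)=\mathcal O(\Lambda^6)$.

Otherwise, let $m=\lceil A\Lambda^{7/2}\rceil$. Split the $N$ forests into at most $2N/m$ independent batches of size at most $m$, each distributed as the beginning of a balanced sequence. View $\ma X$ as a sum over batches, so that we may take $R=m$. The second bound in~\eqref{eq:balanced}, applied to $\bm\delta_i\vec y^\top$ in each batch and summed over $i$, gives $\E\|\ma X\vec y\|^2\le2N\vec y^\top\ma V\vec y$. Hence $\sigma^2\le N/2$. The first bound gives $v^2\le N\ell_m/m\le7Nm^{-6/7}$. Therefore
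\[
v^2\Lambda^3\le7A^{-6/7}N,\qquad R^2\Lambda^4\le4N/A .
\]
For $A$ large enough, the last term of~\eqref{eq:bvh} is at most $(2-\sqrt2)\sqrt N$, and so $\E\|\ma X\|\le2\sqrt N$.
\end{proof}

\noindent\textbf{Generalisation.} For a positive diagonal matrix $\ma Q$, the $\ma Q$-weighted tree average $\ma S$ of~\cite{journal} has mean $(\ma Q+\ma L)^{-1}\ma Q$. The matrix $\ma Q^{1/2}\ma S\ma Q^{-1/2}$ is then an orthogonal projection with mean $(\ma I+\ma Q^{-1/2}\ma L\ma Q^{-1/2})^{-1}$. Proposition~\ref{prop:balanced} holds for this projection, by the same proof with $\ma Q^{-1/2}\vec b_e$ in place of $\vec b_e/\sqrt q$.

\medskip\noindent\textbf{In practice.} The diffusion evaluates $\ma K_\theta$ along the way, so it does not speed up the smoothing of one signal. Once drawn, the same forests serve for every signal, at a cost $\mathcal O(Nn)$ per signal.

\section{Lower bounds}
\label{sec:lower}

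\noindent\textbf{Tree-local estimators.} The bounds of this section hold for every coupling, and for many estimators besides~\eqref{eq:estimator}. Fix an integer $h\ge0$. Let $A_i$ be the set of nodes $j$ such that some tree of one of the $N$ forests comes within graph distance $h$ of both $i$ and $j$. An estimator $\check{\vec x}$ has \emph{range $h$} if, given the forests, $\check x(i)$ depends on $\vec y$ only through $(y_j)_{j\in A_i}$. It may be nonlinear, and it may use the whole graph and all the forests.

For $h=0$, the set $A_i$ is the union of the $N$ trees that contain $i$. Both estimators of~\cite{source} have range $0$. Following them with $h$ gradient steps, as in~\cite{gradient}, gives range $h$. Schemes that repeatedly feed a residual into new forests are not covered.

We test estimators on white noise: $\vec y$ is a standard Gaussian vector independent of the forests. For an estimator with finite mean squared error, let $\ma G_{ij}=\E[\check x(i)\,y_j\mid\text{forests}]$. Then $\ma G_{ij}=0$ when $j\notin A_i$, and Bessel's inequality gives
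\begin{equation}
\label{eq:bessel}
\E\|\check{\vec x}-\hat{\vec x}\|^2\ge\sum_{i,j}\E(\ma G_{ij}-\ma K_{ij})^2\ge\sum_{i,j}\ma K_{ij}^2\,\Pb(j\notin A_i).
\end{equation}
To use this, we bound the probability $p_{ij}$ that $i$ and $j$ share a tree in one RSF.

\begin{lemma}
\label{lem:pair}
For all $i,j$ we have $\ma K_{ij}\le p_{ij}\le\kappa^2(\ma K^2)_{ij}$. If $i\ne j$, then also $p_{ij}\le1-\kappa^{-2}$.
\end{lemma}
\begin{proof}
The first inequality follows from $\ma K=\E[\ma S]$. For the others, start Wilson's algorithm from $i$ and then from $j$. These nodes can share a tree only if two independent killed walks from $i$ and $j$ visit a common node. By~\eqref{eq:series}, the walk from $i$ makes $\kappa\ma K_{ik}$ visits to $k$ on average. A union bound over $k$ gives $p_{ij}\le\kappa^2\sum_k\ma K_{ik}\ma K_{jk}$. Finally, both walks are killed at once with probability $\kappa^{-2}$.
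\end{proof}

\noindent\textbf{The optimal error on a given graph.} Let $\mathrm{Opt}_N$ be the infimum of the white-noise error $\E\|\check{\vec x}-\hat{\vec x}\|^2$ over all couplings of $N$ RSFs and all estimators of range $0$ that are unbiased for every signal.

\begin{proposition}
\label{prop:instance}
There is a universal constant $c>0$ such that, for every graph, every $q>0$ and every $N$,
\[
\frac{c\,D(N)}{\kappa^6\ln^3(2\kappa N)}\ \le\ \max_{m\le N}\,m^2\,\mathrm{Opt}_m\ \le\ 8\,\ell_N\,D(N).
\]
The upper bound is achieved by the plain averages~\eqref{eq:estimator} along a balanced sequence.
\end{proposition}
\begin{proof}
For $i\ne j$ we have $\E(y_i-y_j)^2=2$. So~\eqref{eq:node} gives $m^2\mathrm{Opt}_m\le8\ell_mD(m)$, and the right side is nondecreasing in $m$.

For the lower bound, consider an unbiased estimator of range $0$ that uses $m$ forests. Then $\E\ma G_{ij}=\ma K_{ij}$ and $\Pb(\ma G_{ij}\ne0)\le mp_{ij}$. The Cauchy--Schwarz inequality gives $\ma K_{ij}^2\le mp_{ij}\,\E\ma G_{ij}^2$. By~\eqref{eq:bessel},
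\begin{equation}
\label{eq:rare}
m^2\,\mathrm{Opt}_m\ge\sum_{i,j:\,p_{ij}>0}\frac{m\ma K_{ij}^2}{p_{ij}}\,(1-mp_{ij})_+ .
\end{equation}

We next show that $p_{ij}$ is comparable to $\ma K_{ij}$ for enough pairs. Let
\[
H=1+\lceil2\kappa\ln(32\kappa^4N)\rceil,\qquad\ma R=\sum_{l\ge H}(l+1)\alpha^l\ma P^l .
\]
Lemma~\ref{lem:pair} and~\eqref{eq:series} give $p_{ij}\le H\kappa\ma K_{ij}+\ma R_{ij}$. The off-diagonal entries of $\ma P^l$ sum to $\tr(\ma I-\ma P^l)\le l\tr(\ma I-\ma P)$. The term $l=1$ in the series for $\ma K$ gives $\alpha\tr(\ma I-\ma P)\le\kappa D(1)$. Using $\sqrt\alpha\le1-1/(2\kappa)$, we obtain
\begin{align*}
\sum_{i\ne j}\ma R_{ij}&\le\kappa D(1)\sum_{l\ge H}l(l+1)\alpha^{l-1}\le\kappa D(1)\,\frac{2\alpha^{(H-1)/2}}{(1-\sqrt\alpha)^3}\\
&\le16\kappa^4e^{-(H-1)/(2\kappa)}D(1)\le\frac{D(N)}{2N}.
\end{align*}
Call a pair $i\ne j$ \emph{good} if $\ma K_{ij}>\ma R_{ij}$. The other pairs contribute at most $N\sum_{i\ne j}\ma R_{ij}\le D(N)/2$ to $D(N)$. Each good pair satisfies $0<p_{ij}\le s\ma K_{ij}$, where $s=H\kappa+1$.

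Assign to a good pair the largest power of two $m$ that does not exceed $\min\big(N,\max(1,\frac1{2p_{ij}})\big)$. Then $m\ge\frac14\min(N,1/p_{ij})$. Also $1-mp_{ij}\ge1/(2\kappa^2)$. This is clear if $p_{ij}\le1/2$; otherwise $m=1$ and Lemma~\ref{lem:pair} applies. For this $m$, the pair contributes to~\eqref{eq:rare} at least
\[
\frac1{8\kappa^2}\min\Big(\frac{N\ma K_{ij}^2}{p_{ij}},\frac{\ma K_{ij}^2}{p_{ij}^2}\Big)\ge\frac{\min(1,N\ma K_{ij})}{8\kappa^2s^2}.
\]
So the sum of $m^2\mathrm{Opt}_m$ over the powers of two up to $N$ is at least $D(N)/(16\kappa^2s^2)$. There are at most $1+\log_2N$ such powers, and $s=\mathcal O(\kappa^2\ln(2\kappa N))$.
\end{proof}

\section{Rates on families of graphs}
\label{sec:rates}

\noindent\textbf{Bounded-degree graphs.} Fix an integer $d\ge3$ and $q>0$. Let $\zeta<\lambda$ be the roots of $(d-1)x^2-(d+q)x+1$. This polynomial is negative at $1/(d-1)$ and at $1$, so $0<\zeta<1/(d-1)$ and $\lambda>1$. Define
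\[
a=\frac{\ln(d-1)}{\ln(1/\zeta)}\in(0,1).
\]
Then $d-1=\zeta^{-a}$, and $\lambda=\zeta^{a-1}$ because $\zeta\lambda=1/(d-1)$.

\begin{proposition}
\label{prop:exponent}
Fix $d\ge3$, $q>0$ and $h\ge0$. There are positive constants $C=C(d,q)$ and $c=c(d,q,h)$ such that the following hold for every $N\ge2$.
\begin{enumerate}
\item[(i)] On every unweighted graph of maximum degree at most $d$, a balanced sequence satisfies, for all $\vec y$,
\[
\E\|\bar{\vec x}_N-\hat{\vec x}\|^2\le C\,\ell_N\,N^{a-2}\,\|\vec y\|^2 .
\]
\item[(ii)] On every unweighted $d$-regular graph whose girth is large enough in terms of $d,q,h,N$, every coupling of $N$ RSFs and every estimator of range $h$, biased or not, satisfy on white noise
\[
\E\|\check{\vec x}-\hat{\vec x}\|^2\ge c\,(N\ln N)^{a-2}\,\E\|\vec y\|^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Constants in this proof depend only on $d$ and $q$, and in (ii) also on $h$.

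(i) By Proposition~\ref{prop:error}, it suffices to show that $D_i(N)=\mathcal O(N^a)$. We may assume that the graph is connected. Define $f(0)=1$, $f(1)=1+q/d$ and, for $r\ge1$,
\[
(d-1)\big(f(r+1)-f(r)\big)=qf(r)+f(r)-f(r-1).
\]
The sequence $f$ is increasing and is a linear combination of $\lambda^r$ and $\zeta^r$. Hence $1/f(r)=\mathcal O(\lambda^{-r})$.

Let $F(j)=f(\dist(i,j))$. A node $j\ne i$ has at least one neighbour closer to $i$ and at most $d-1$ neighbours farther from $i$. So the recursion gives $(q\ma I+\ma L)F\ge0$ at $j$. The choice of $f(1)$ gives the same inequality at $i$.

Let $U=\{j:\dist(i,j)\ge r\}$. The function $F/f(r)-\ma K\vec 1_U$ is nonnegative on $U$, and its image under $q\ma I+\ma L$ is nonnegative outside $U$. It therefore cannot have a negative minimum. Evaluating it at $i$ gives
\begin{equation}
\label{eq:tail}
\sum_{j:\,\dist(i,j)\ge r}\ma K_{ij}\le\frac1{f(r)}=\mathcal O(\lambda^{-r}).
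\end{equation}
There are $\mathcal O((d-1)^r)$ nodes outside $U$, so $D_i(N)=\mathcal O(\zeta^{-ar}+N\zeta^{(1-a)r})$. Take $r=\lceil\ln N/\ln(1/\zeta)\rceil$.

(ii) On the infinite $d$-regular tree, define $\ma K$ by~\eqref{eq:series}. Its $i$-th column is the unique bounded solution of $(q\ma I+\ma L)\vec z=q\bm\delta_i$. For nodes at distance $t$, this gives
\[
\ma K_{ij}=\frac{q\,\zeta^t}{q+d-d\zeta},\qquad(\ma K^2)_{ij}=\ma K_{ij}-q\,\frac{\partial\ma K_{ij}}{\partial q}=\mathcal O\big((t+1)\zeta^t\big).
\]
On a $d$-regular graph of girth $g$, the entries $(\ma P^l)_{ij}$ agree with those of the tree when $l$ and $\dist(i,j)$ are below $g/2-1$. By~\eqref{eq:series}, the entries of $\ma K$ and $\ma K^2$ at any fixed distance converge uniformly to those of the tree as $g\to\infty$. Thus, for any given $r\ge1$ and $g$ large enough, Lemma~\ref{lem:pair} yields
\[
\ma K_{ij}\ge c_1\zeta^t,\qquad p_{ij}\le C_1(t+1)\zeta^t\qquad\text{whenever }t=\dist(i,j)\le r+2h .
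\]

Let $\dist(i,j)=r$. A union bound over the forests, and over the nodes within distance $h$ of $i$ and of $j$, gives $\Pb(j\in A_i)\le C_2Nr\zeta^r$. Choose the least $r\ge1$ for which this bound is at most $1/2$. Then $r=\mathcal O(\ln N)$, and minimality gives $\zeta^r\ge c_2/(N\ln N)$. Each node has at least $(d-1)^r=\zeta^{-ar}$ nodes at distance $r$. By~\eqref{eq:bessel}, the error is at least $\frac12c_1^2\,n\,\zeta^{(2-a)r}$. Since $\E\|\vec y\|^2=n$, this proves (ii).
\end{proof}

Regular graphs of arbitrarily large girth exist~\cite{erdossachs}, so $2-a$ is the exact worst-case exponent. For $d=4$ and $q=1$, we have $\zeta=(5-\sqrt{13})/6$ and $2-a\approx1.247$. For fixed $d$, the exponent tends to $1$ as $q\to0$ and to $2$ as $q\to\infty$. A fixed number of gradient steps does not change it.

\medskip\noindent\textbf{Images.} On a two-dimensional grid, the bound~\eqref{eq:tail} holds with $d=4$, and balls of radius $r$ contain only $\mathcal O(r^2)$ nodes. Taking $r$ proportional to $\ell_N$ gives $D_i(N)=\mathcal O(\ell_N^2)$. By Proposition~\ref{prop:error},
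\[
\E\|\bar{\vec x}_N-\hat{\vec x}\|^2\le C(q)\,\frac{\ell_N^3}{N^2}\,\|\vec y\|^2
\]
for every image $\vec y$ of every size. For fixed $q$, a root mean squared error $\varepsilon\|\vec y\|$ is therefore reached with $\mathcal O(\varepsilon^{-1}\ln^{3/2}(1/\varepsilon))$ balanced forests. Independent sampling needs order $\varepsilon^{-2}$ forests in the worst case.

\medskip\noindent\textbf{Dense graphs.} Without a bound on the degree, the Monte-Carlo rate can be unbeatable, even for one known signal.

\begin{proposition}
\label{prop:dense}
On the unweighted complete graph with $q=n\ge16N$, every coupling of $N$ RSFs satisfies, for every node $i$,
\[
\E\|\bar{\ma S}_N-\ma K\|\ge\E\|(\bar{\ma S}_N-\ma K)\bm\delta_i\|\ge\frac1{23\sqrt N}.
\]
\end{proposition}
\begin{proof}
Here $\ma K=\frac12\ma I+\frac1{2n}\vec 1\vec 1^\top$ and $\kappa<2$. Take $h=0$ in the definition of $A_i$. Lemma~\ref{lem:pair} gives $\E|A_i|\le N\sum_jp_{ij}\le4N$. So $|A_i|\le8N\le n/2$ with probability at least $1/2$. On this event, the entries of $\bar{\ma S}_N\bm\delta_i$ sum to $1$ over $A_i$, while those of $\ma K\bm\delta_i$ sum to at most $3/4$ over $A_i$. By the Cauchy--Schwarz inequality, the difference has norm at least $1/(4\sqrt{8N})$.
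\end{proof}

In particular, the leading term of Proposition~\ref{prop:operator} is optimal up to a universal constant.

\section{Conclusion}
\label{sec:conclusion}
Changing only the joint law of the forests takes the estimator of~\cite{source} beyond the Monte-Carlo rate on bounded-degree graphs, uniformly in their size. For fixed $q$ and unweighted graphs, plain averaging then attains the best worst-case exponent available to any estimator of bounded range. We have not determined whether the factor $\ell_N$ in Proposition~\ref{prop:balanced} is needed, nor the optimal rate on a given graph uniformly as $q\to0$. The main practical question is whether balanced forests can be sampled at a cost close to that of Wilson's algorithm.

\end{document}
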